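# UNIFORM APPROXIMATION OF $L^p$ SOBOLEV FUNCTIONS BY NEURAL NETWORKS WITH SMOOTH ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar proved that a function of $s$ variables with $r$ derivatives in $L^p$ can be approximated in $L^p$ within $\mathcal O(n^{-r/s})$ by one hidden layer of $n$ smooth neurons. Under the same hypothesis on the activation function, we obtain this order in the *uniform* norm when $s\ge3$, $p\ge2$ and $r>s^2/(p(s-1))$. For all $s\ge2$, $1\le p<\infty$ and $r>s/p$, the best exponent that the hypothesis guarantees is $\min\{r/s-(1/p-1/2)_+,\ r-s/p\}$. If the weights are fixed in advance, $p\ge2$ and $r\ge2s/p$, then passing to the uniform norm costs at most $1/p$ derivatives, instead of the $s/p$ lost by every linear method. For the squashing function and the Gaussian, it costs only a logarithmic factor.

## 1. Introduction.

The complexity problem for neural networks asks how many neurons are needed to approximate every function in a given class to a given accuracy. A basic answer is due to Mhaskar [18, Theorem 2.1]. Suppose that the activation function is smooth near a point where none of its derivatives vanishes. Then $n$ neurons approximate the unit ball of the Sobolev space $W^p_{r,s}$ within $cn^{-r/s}$ in $L^p$. The weights do not depend on the target function, and the coefficients depend on it linearly.

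There is little room to improve this order. For the squashing function, Maiorov and Meir [15] proved the lower bound $c(n\log n)^{-r/s}$, although specially constructed activation functions do better (see [10] and its references). Recent work [1, 9, 14] obtains the optimal Sobolev orders with better distributed weights or with controlled coefficients.

There is much room to improve the norm. If $r>s/p$, the target function is continuous, and one would like the error to be small at every point. Mhaskar's construction then gives the order $n^{-(r-s/p)/s}$, and for $p\ge2$ no linear method does better [8, §3.3.4]. Nonlinear methods are known to avoid this loss for particular activation functions. DeVore and Temlyakov [7] treated $n$-term trigonometric sums, and Hangelbroek and Ron [11] treated adaptively scaled Gaussians in $s$ variables. For the activation function $\mathrm{ReLU}^k$, Mao, Siegel and Xu [17] obtained the uniform order $n^{-r/s}$ when $p=2$ and $r=(s+2k+1)/2$. We know of no such result under Mhaskar's hypothesis alone, or for a hidden layer of squashing neurons fixed in advance.

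In this paper we prove results of both kinds. We determine the exact exponent of uniform approximation that Mhaskar's hypothesis guarantees. We then show that much of the gain remains, for every admissible activation function, when the weights are independent of the target. Finally, for $p\ge2$ and $r\ge2s/p$, we find $n$ fixed squashing neurons whose span is optimal, up to a logarithmic factor, among all spaces of dimension $n$. Section 2 contains the statements and Section 3 the proofs.

## 2. Main Results.

Throughout, $s\ge2$, $1\le d\le s$, $r\ge1$ and $n\ge2$ are integers, $1\le p<\infty$, and $r>s/p$. Let $Q:=[-1,1]^s$. We write $\|\cdot\|_Q$ for the uniform norm on $Q$ and $\operatorname{dist}$ for the corresponding distance. The Sobolev space $W^p_{r,s}$ has the norm $\sum_{|\mathbf k|\le r}\|D^{\mathbf k}f\|_{L^p(Q)}$. Its unit ball $\mathcal U$ is a bounded subset of $C(Q)$. Unless otherwise indicated, $c,c_1,C,\dots$ are positive constants depending only on $p,r,s$, which may change from one occurrence to the next.

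For $\phi:\mathbf R^d\to\mathbf R$, let $\Pi_{\phi;n,s}$ be the set of generalized translation networks $\sum_{j=1}^na_j\phi(A_j(\cdot)+\mathbf b_j)$, where the $A_j$ are real $d\times s$ matrices, $\mathbf b_j\in\mathbf R^d$ and $a_j\in\mathbf R$. Mhaskar's hypothesis is that, for some $\mathbf b\in\mathbf R^d$,

$$\phi\text{ is } C^\infty \text{ near }\mathbf b,\qquad D^{\mathbf k}\phi(\mathbf b)\ne0\quad\text{for all }\mathbf k\ge0. \tag{2.1}$$

Put

$$\gamma_1:=\frac rs-\Big(\frac1p-\frac12\Big)_+,\qquad \gamma_2:=r-\frac sp,\qquad \gamma:=\min\{\gamma_1,\gamma_2\}.$$

**THEOREM 2.1.** *(a) Let $\phi$ satisfy (2.1). If $s\ge3$ and $\gamma_1\ne\gamma_2$, then for every $f\in\mathcal U$ there are matrices $A_j$ and numbers $a_j$ such that*

$$\Big\|f-\sum_{j=1}^na_j\phi(A_j(\cdot)+\mathbf b)\Big\|_Q\le cn^{-\gamma}. \tag{2.2}$$

*If $s=2$ or $\gamma_1=\gamma_2$, the same holds with an additional factor $(\log n)^{5/2}$.*

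*(b) For $\phi(y)=\exp(y_1+\dots+y_d)$, which satisfies (2.1),*

$$\sup_{f\in\mathcal U}\operatorname{dist}(f,\Pi_{\phi;n,s})\ge cn^{-\gamma}. \tag{2.3}$$

The exponent $\gamma$ always exceeds $(r-s/p)/s$. If $p\ge2$ and $r\ge s^2/(p(s-1))$, it equals $r/s$. Part (b) shows that this threshold cannot be lowered under (2.1). It assumes nothing about the size of the parameters or their dependence on $f$.

The weights in (2.2) depend on $f$. In the next two theorems they are chosen first, as in [18].

**THEOREM 2.2.** *Let $p\ge2$, let $\phi$ satisfy (2.1), and put $\gamma':=\min\{(r-1/p)/s,\ r-s/p\}$.*

*(a) There are matrices $A_1,\dots,A_n$ such that every $f\in\mathcal U$ admits coefficients $a_j(f)$ with*

$$\Big\|f-\sum_{j=1}^na_j(f)\phi(A_j(\cdot)+\mathbf b)\Big\|_Q\le cn^{-\gamma'}(\log n)^3. \tag{2.4}$$

*(b) Let $d=1$, let $w_1,\dots,w_n\in\mathbf R^s$ be distinct, and let $V_h$ be the span of the functions $x\mapsto\phi(hw_j\cdot x+\mathbf b)$. Then some $f\in\mathcal U$ satisfies*

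$$\liminf_{h\to0}\operatorname{dist}(f,V_h)\ge cn^{-\gamma'}.$$

Both Mhaskar's networks and those in part (a) are obtained by shrinking a pattern of weights to the origin. By part (b), $\gamma'$ is the exact exponent for such constructions, for every admissible univariate $\phi$. For two of the main examples of [18], we get past this barrier by placing the weights on curves.

**THEOREM 2.3.** *Let $p\ge2$ and $r\ge2s/p$. Let $\phi$ be the squashing function $(1+e^{-y})^{-1}$, with $d=1$, or the Gaussian $\exp(-|y|^2)$, with any $d$. There are matrices $A_1,\dots,A_n$ and a threshold $\mathbf b$, depending on $n$, such that every $f\in\mathcal U$ admits coefficients $a_j(f)$ with*

$$\Big\|f-\sum_{j=1}^na_j(f)\phi(A_j(\cdot)+\mathbf b)\Big\|_Q\le cn^{-r/s}(\log n)^{5+2r/s}. \tag{2.5}$$

No space of dimension $n$ gives an order better than $n^{-r/s}$ (cf. [20]). The existence of spaces that attain this order goes back to Kashin [13], and spaces spanned by harmonics were studied by Makovoz [16]. The coefficients in (2.4) and (2.5) can be found by best uniform approximation, which is a convex problem. By the lower bound for linear methods quoted in Section 1, they cannot be linear in $f$.

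The proofs treat one frequency scale $M$ at a time. A polynomial of degree $M$ requires about $M^s$ neurons in [18], but a ridge polynomial $P(\omega\cdot x)$ of that degree requires only $M+1$. Hence $n$ neurons can reach frequencies far above $n^{1/s}$ in a limited number of directions. For Theorem 2.1 we sample these directions according to the target, and for Theorem 2.2 we sample them uniformly. For Theorem 2.3 we show that real exponentials can also reproduce, at small cost, segments of frequencies that do not point toward the origin.

## 3. Proofs.

We write $\|\cdot\|_p$ for the $L^p$ norm on the whole Euclidean space, or on the torus for periodic functions. The Fourier transform is normalized by $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$, and $d\omega$ is the uniform probability measure on the unit sphere. Let $B^p_M$ be the set of real functions in $L^p(\mathbf R^s)$ with spectrum in $\{|\xi|\le M\}$.

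Fix a real, even Schwartz function $\Psi$ whose Fourier multiplier is $1$ for $|\xi|\le3/2$ and $0$ for $|\xi|\ge2$, and put $\Psi_M:=M^s\Psi(M\cdot)$. Convolution with $\Psi_M$ reproduces functions with spectrum in $\{|\xi|\le M\}$. This gives Nikolskii's inequality

$$\|f\|_q\le cM^{s/p-s/q}\|f\|_p,\qquad f\in B^p_M,\quad p\le q\le\infty. \tag{3.1}$$

Let $M$ be a positive integer, and let $g$ be a bounded function of one or several variables with spectrum in $\{|\xi|\le M\}$. By Bernstein's inequality, its Taylor polynomial $P$ of degree $D=8sM$ at the origin satisfies

$$|g(x)-P(x)|\le\frac{(\sqrt sM)^{D+1}}{(D+1)!}\|g\|_\infty\le e^{-M}\|g\|_\infty,\qquad |x|\le\sqrt s. \tag{3.2}$$

Fix $\phi$ and $\mathbf b$ as in (2.1). We say that a finite dimensional space $V\subset C(Q)$ has *cost at most $N$* if, for every $\epsilon>0$, there are at most $N$ matrices $A_j$ such that the unit ball of $V$ lies within $\epsilon$ of the span of the functions $\phi(A_j(\cdot)+\mathbf b)$. It suffices to check this on a finite spanning set, so cost is subadditive under sums of spaces. The first lemma is the divided difference argument of [18].

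**LEMMA 3.1.** *For $\omega\in\mathbf R^s$, the space of ridge polynomials $P(\omega\cdot x)$ with $\deg P\le D$ has cost at most $D+1$. The space of all polynomials of total degree at most $D$ has cost at most $(D+1)^s$.*

*Proof.* Put $\phi_1(t):=\phi(\mathbf b+te_1)$. Then $\phi_1(w\cdot x)=\phi(Ax+\mathbf b)$, where $A$ has first row $w$ and all other rows zero. For $0\le j\le D$,

$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\phi_1(ih\,\omega\cdot x)\longrightarrow\phi_1^{(j)}(0)(\omega\cdot x)^j\qquad(h\to0),$$

uniformly on $Q$, and $\phi_1^{(j)}(0)\ne0$. This proves the first assertion.

Next, regard $(x_1+a_2x_2+\dots+a_sx_s)^j$ as a polynomial in $a$. Its coefficients are nonzero multiples of all the monomials of degree $j$ in $x$. They can be recovered by interpolation from the values at $a\in\{0,\dots,D\}^{s-1}$. Hence $(D+1)^{s-1}$ directions suffice. ■

The following proposition reduces all three upper bounds to estimates at a single scale.

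**PROPOSITION 3.2.** *Let $\alpha,\lambda\ge0$ and $\beta>0$ be constants with $\alpha+(s-1)\beta\ge s/2$. For each $M\in\{2,4,8,\dots\}$ and each real $N\in[M,M^s]$, let $\mathcal V(M,N)$ be a family of finite dimensional subspaces of $C(Q)$. Suppose that every $f\in B^2_M$ satisfies*

$$\operatorname{dist}(f,V)\le c(\log M)^\lambda M^\alpha(M^s/N)^\beta\|f\|_2\quad\text{for some }V\in\mathcal V(M,N). \tag{3.3}$$

*For $0<N<M$, let $\mathcal V(M,N)$ consist of the zero space. Let $n\ge3$, $\theta:=2/\max(p,2)$, and*

$$\epsilon(M):=M^{-s\gamma_1}\big(M^\alpha(M^s/n)^\beta\big)^\theta,\qquad \epsilon_*:=\max\{\epsilon(n^{1/s}),\epsilon(n)\}.$$

*Then there are a space $V_0$ of cost at most $cn$ and numbers $N_M\in(0,n]$, indexed by the powers of two in $(n^{1/s},n]$, with $\sum N_M\le cn$ and the following property. For every $f\in\mathcal U$ there are $V_M\in\mathcal V(2M,N_M)$ such that*

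$$\operatorname{dist}\Big(f,\ V_0+\sum_MV_M\Big)\le c\,\epsilon_*(\log n)^{\lambda}, \tag{3.4}$$

*except that $\lambda$ is replaced by $\lambda+1+\beta$ if $\epsilon(M)$ is independent of $M$.*

*Proof.* By (3.1) and the condition on $\alpha,\beta$, the estimate (3.3) also holds for $N<M$. We note for later use that

$$\epsilon(n^{1/s})=n^{-\gamma_1+\alpha\theta/s},\qquad \epsilon(n)\ge n^{-\gamma_2}, \tag{3.5}$$

with equality in the second relation if $\alpha+(s-1)\beta=s/2$.

Extend $f$ to $\mathbf R^s$ with Sobolev norm at most $c$ [22, Ch. VI]. Let $m$ be the largest power of two with $m^s\le n$. We use the standard dyadic decomposition

$$f=f*\Psi_{m/2}+\sum_{M=2m,4m,\dots}f_M,\qquad f_M:=f*(\Psi_{M/2}-\Psi_{M/4})\in B^p_M,\qquad \|f_M\|_p\le cM^{-r}.$$

Let $V_0$ be the space of polynomials of degree at most $8sm$. Its cost is at most $cn$. By (3.2), the first term is within $ce^{-m}\le c\epsilon_*$ of $V_0$. By (3.1), the terms with $M>n$ have total uniform norm at most $cn^{-\gamma_2}\le c\epsilon_*$.

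Let $n^{1/s}<M\le n$, $0<N\le n$, and $A:=(\log n)^\lambda M^\alpha(M^s/N)^\beta$. Consider $g\in B^p_M$ with $\|g\|_p\le1$. If $p\le2$, then (3.1) and (3.3) place $g$ within $cAM^{s/p-s/2}$ of a member of $\mathcal V(2M,N)$. If $p>2$, put $t:=A^{2/p}$ and write

$$g=(g1_{\{|g|\le t\}})*\Psi_M+(g1_{\{|g|>t\}})*\Psi_M.$$

The first term is bounded by $ct$. The second lies in $B^2_{2M}$ and has $L^2$ norm at most $ct^{1-p/2}$. So $g$ is within $c(t+At^{1-p/2})\le cA^{2/p}$ of a member of $\mathcal V(2M,N)$. In both cases, $f_M$ is approximated within

$$c(\log n)^\lambda\,\epsilon(M)\,(n/N)^{\beta\theta}.$$

If $\epsilon(M)$ is not constant, take $N_M:=n(\epsilon(M)/\epsilon_*)^{1/(2\beta\theta)}$. The error for $f_M$ is then at most $c(\log n)^\lambda\epsilon_*(\epsilon(M)/\epsilon_*)^{1/2}$. The numbers $\epsilon(M)/\epsilon_*$ form a nonconstant geometric progression bounded by $1$. Summing gives both $\sum N_M\le cn$ and (3.4). If $\epsilon(M)$ is constant, take $N_M:=n/\log n$ and add the $\mathcal O(\log n)$ errors. ■

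The next lemma is the main step toward Theorem 2.1. Random sampling of the Radon inversion formula was used for networks in [15]. The device of cutting off the large values of a random sum and iterating is that of de Leeuw, Kahane and Katznelson [6]. The estimate (3.7) is a dual form of inequalities of Oberlin and Stein [19] for $s\ge3$ and of Córdoba [4] for $s=2$.

**LEMMA 3.3.** *Let $\beta:=s/(2(s-1))$, let $M\ge2$ be an integer, and let $0<N\le M^s$. Put $\ell:=1$ if $s\ge3$ and $\ell:=\log(2M)$ if $s=2$. For every $\eta>0$ and $f\in B^2_M$, there are a sum $R$ of at most $2N/M$ ridge polynomials of degree at most $8sM$ and a function $\tilde f\in B^2_{2M}$ such that*

$$\|\tilde f\|_2\le\eta\|f\|_2,\qquad \|f-R-\tilde f\|_Q\le C_\eta\sqrt\ell\,(M^s/N)^\beta\|f\|_2. \tag{3.6}$$

*Here $C_\eta$ depends only on $\eta$ and $s$. If $N<M$, one may take $R=\tilde f=0$.*

*Proof.* The last assertion follows from (3.1). Assume that $N\ge M$ and $\|f\|_2=1$. Put $k:=\lceil N/M\rceil$ and $\mu:=M^s/N$, so that $M^{s-1}/k\le\mu\le M^{s-1}$. In polar coordinates,

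$$f(x)=\int g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(t):=c_s\int_{-M}^M\hat f(\tau\omega)|\tau|^{s-1}e^{i\tau t}d\tau,$$

where $c_s$ is half the area of the sphere. The functions $g_\omega$ are real, and Plancherel's theorem gives $J:=\int\|g_\omega\|_2^2\,d\omega\le cM^{s-1}$.

Choose $\omega_1,\dots,\omega_k$ independently with density $\rho(\omega):=(1+\|g_\omega\|_2^2/J)/2$, and put

$$X_i(x):=\frac{g_{\omega_i}(\omega_i\cdot x)}{k\rho(\omega_i)},\qquad Z:=f-\sum_{i=1}^kX_i.$$

Then $\mathbf EZ(x)=0$ for every $x$. Since $\|g_\omega\|_\infty\le c\sqrt M\|g_\omega\|_2$ and $\rho(\omega)\ge\|g_\omega\|_2/\sqrt J$, we have

$$|X_i|\le cM^{s/2}/k\le c\mu M^{1-s/2}\le c\mu^\beta.$$

Fix $H:=c_1\sqrt\ell\,\mu^\beta$, with $c_1\ge1$ so large that $|X_i-\mathbf EX_i|\le H$. The variance of $Z(x)$ is at most

$$v(x):=\int u_\omega(\omega\cdot x)\,d\omega,\qquad u_\omega:=\frac{g_\omega^2}{k\rho(\omega)},\qquad \|u_\omega\|_1\le\frac{2J}k\le c\mu.$$

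We claim that

$$\int_{2Q\cap\{v>y\}}v\,dx\le c\,\ell\mu^sy^{1-s}\le c(H^2/y)^{s-1},\qquad y>0. \tag{3.7}$$

Each $\hat u_\omega$ is bounded by $c\mu$ and supported in $[-2M,2M]$. Thus $|\hat v(\xi)|\le c\mu|\xi|^{1-s}$, and $\hat v(\xi)=0$ for $|\xi|>2M$. For $T\ge1$, write $v=v_1+v_2$, where $v_1$ contains the frequencies $|\xi|\le T$. Then

$$\|v_1\|_\infty\le c_2\mu T,\qquad \|v_2\|_2^2\le c\,\ell\mu^2T^{2-s}.$$

If $y\ge2c_2\mu$, take $T=y/(2c_2\mu)$. On $\{v>y\}$ we have $v\le2|v_2|$, and hence $v\le4v_2^2/y$. Integration gives (3.7). If $y<2c_2\mu$, then (3.7) follows from $\int_{2Q}v\le c\mu$.

Now let $t\ge s+1$ be an integer and put $y:=tH^2/e^2$. Bennett's inequality [2] gives, when $v(x)\le y$ and $a\ge t$,

$$\mathbf P\{|Z(x)|\ge aH\}\le2\Big(\frac{e\,v(x)}{aH^2}\Big)^a\le2\Big(\frac{v(x)}{H^2}\Big)^{s+1}e^{s+1-a}.$$

Let $h:=Z1_{2Q\cap\{|Z|>tH\}}$. Multiplying by $(a+1)^2H^2$ and summing over the integers $a\ge t$, we obtain

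$$\mathbf Eh(x)^2\le ct^2e^{-t}H^{-2s}v(x)^{s+1}\qquad\text{if }v(x)\le y.$$

By (3.7),

$$\int_{2Q\cap\{v\le y\}}v^{s+1}dx\le s\int_0^yz^{s-1}\int_{2Q\cap\{v>z\}}v\,dx\,dz\le ctH^{2s}.$$

Where $v>y$, we use $\mathbf Eh^2\le v$ and (3.7). Altogether,

$$\mathbf E\|h\|_2^2\le c(t^3e^{-t}+t^{1-s}).$$

We may therefore choose $t$, depending only on $\eta$ and $s$, and then an outcome for which $\|h\|_2\le\eta/\|\Psi\|_1$.

Put $\tilde f:=h*\Psi_M$. The function $Z$ is bounded by $cM^{s/2}$ on $\mathbf R^s$, and $Z=Z*\Psi_M$. Also, $|Z-h|\le tH$ on $2Q$. Hence, on $Q$,

$$|Z-\tilde f|=|(Z-h)*\Psi_M|\le ctH+cM^{s/2}\int_{|z|\ge1}|\Psi_M(z)|\,dz\le ctH.$$

Finally, let $R$ be obtained from $\sum X_i$ by replacing each $g_{\omega_i}$ with its Taylor polynomial of degree $8sM$. By (3.2), this adds at most $ce^{-M}M^{s/2}\le c$ to the error. ■

*Proof of Theorem 2.1(a).* Let $f_0\in B^2_M$ and $M\le N\le M^s$. For $i=0,1,\dots$, apply Lemma 3.3 to $f_i$ with the parameters $2^iM$, $2^{-i}N$ and $\eta=2^{-s-3}$. This produces $R_i$ and $f_{i+1}:=\tilde f_i$. The process ends when $2^{-i}N<2^iM$.

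Since $\beta\le1$, the factor $\sqrt\ell\,(M^s/N)^\beta$ in (3.6) is multiplied by at most $2^{s+2}$ at each step. Thus the error bounds decrease geometrically. By Lemma 3.1, $\sum R_i$ lies in a space of cost at most $c\sum2^{-i}N\le cN$. This proves (3.3) for the family of all spaces of cost at most $cN$, with $\alpha=0$, $\beta=s/(2(s-1))$, and $\lambda=0$ if $s\ge3$, $\lambda=1/2$ if $s=2$.

By (3.5), $\epsilon_*=n^{-\gamma}$, and $\epsilon(M)$ is constant exactly when $\gamma_1=\gamma_2$. Proposition 3.2 gives the asserted error with $cn$ neurons. It remains to replace $n$ by $\lfloor n/c\rfloor$. For bounded $n$, the zero network suffices. ■

For fixed weights we argue by duality, using the following sampling lemma. Estimates of this type are well known for bounded orthonormal systems (cf. [23]). We give a short proof that adapts the margin argument of Schapire, Freund, Bartlett and Lee [21].

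**LEMMA 3.4.** *Let $1\le l\le s$ and $k\ge1$ be integers, $L\ge2$, and let $\sigma$ be a probability measure on a compact set $\Omega\subset[-1,1]^l$. There are $\omega_1,\dots,\omega_k\in\Omega$ with the following property. If $\nu$ is a real measure on $[-L,L]^l$ of total variation at most $1$, and $F(\omega)=\int e^{i\omega\cdot y}d\nu(y)$, then*

$$\int|F|^2d\sigma\le c\max_i|F(\omega_i)|^2+c\,\frac{\log^3(kL)}k. \tag{3.8}$$

*Proof.* Let $\mathcal G$ consist of the functions $\pm\cos(\omega\cdot y)$ and $\pm\sin(\omega\cdot y)$, where $y$ runs over a $(1/k)$-net of $[-L,L]^l$ in the $\ell^1$ metric. We may arrange that $\log|\mathcal G|\le c\log(kL)$. The real and imaginary parts of $F$ are uniformly within $1/k$ of the convex hull of $\mathcal G$. So it suffices to prove (3.8) for $F$ in this hull.

Let $\Gamma$ be the set of powers of two in $[1/k,1]$. For $t\in\Gamma$, put

$$m_t:=\lceil32t^{-2}\log(8k)\rceil,\qquad \delta_t:=\big(m_t\log|\mathcal G|+\log(2|\Gamma|)\big)/k,$$

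and let $\mathcal G_t$ be the set of averages of $m_t$ elements of $\mathcal G$, with repetitions allowed. Draw the $\omega_i$ independently from $\sigma$. With probability at least $1-\sum_t|\mathcal G|^{m_t}e^{-k\delta_t}=1/2$, every set $\{|G|>t/2\}$, with $t\in\Gamma$ and $G\in\mathcal G_t$, that has measure greater than $\delta_t$ contains some $\omega_i$. Fix such points.

Let $F$ be a convex combination of elements of $\mathcal G$, put $a:=\max_i|F(\omega_i)|$, and let $t\in\Gamma$ with $t\ge4a$. Form a random $G\in\mathcal G_t$ by sampling independently with the weights of this combination. By Hoeffding's inequality, at each point the event $|G-F|>t/4$ has probability at most $2e^{-m_tt^2/32}\le1/(4k)$. The union bound and Markov's inequality now yield a $G$ such that $|G-F|\le t/4$ at every $\omega_i$, and also outside a set of measure at most $1/(2k)$.

For this $G$, the set $\{|G|>t/2\}$ contains no $\omega_i$. Therefore

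$$\sigma\{|F|>t\}\le\delta_t+\frac1{2k}\le\frac{c\log^2(kL)}{kt^2}.$$

Since $|F|\le1$, splitting its values dyadically gives

$$\int F^2d\sigma\le64a^2+4k^{-2}+\sum_{t\in\Gamma,\ t\ge4a}4t^2\sigma\{|F|>t\},$$

and (3.8) follows. ■

*Proof of Theorem 2.2(a).* Let $M\le N\le M^s$. Apply Lemma 3.4 to the uniform measure on the sphere, with $L=M$ and $k=\lceil N/M\rceil$. Let $V$ be spanned by the ridge polynomials of degree at most $8sM$ in the directions $\omega_1,\dots,\omega_k$. Its cost is at most $cN$.

Let $\nu$ be a real measure on $Q$, of total variation at most $1$, that annihilates $V$. Put $F(\xi):=\int e^{i\xi\cdot x}d\nu(x)$. For $0\le\tau\le M$, (3.2) gives $|F(\tau\omega_i)|\le2e^{-M}$, and Lemma 3.4 applies to $\omega\mapsto F(\tau\omega)$. Integrating in polar coordinates, we get

$$\int_{|\xi|\le M}|F(\xi)|^2d\xi\le cM^s(\log M)^3/k.$$

For $f\in B^2_M$ we have $\int f\,d\nu=\int\hat fF\,d\xi$. The Schwarz inequality and the Hahn–Banach theorem give

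$$\operatorname{dist}(f,V)\le c(\log M)^{3/2}M^{1/2}(M^s/N)^{1/2}\|f\|_2. \tag{3.9}$$

This is (3.3) with $\alpha=\beta=1/2$ and $\lambda=3/2$, for a family consisting of a single space. By (3.5), $\epsilon_*=n^{-\gamma'}$. Proposition 3.2 yields one space, of cost at most $cn$, that approximates all of $\mathcal U$ within $cn^{-\gamma'}(\log n)^3$. The best approximations from this space form a bounded set, so one choice of matrices serves for all of them. We finish by replacing $n$ with $\lfloor n/c\rfloor$. ■

We prove Theorem 2.3 first for the exponential function. In the next lemma and in the proof that follows it, cost refers to $\phi(y)=e^y$, $d=1$ and $\mathbf b=0$.

**LEMMA 3.5.** *Let $M\ge2$, and let $I$ be a line segment in $[-4M,4M]^s$. There is a space $V$ of cost at most $cM(\log M)^2$ such that $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ are within $M^{-2s}$ of $V$ for every $\xi\in I$.*

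*Proof.* Write $I=\{u+v\tanh t:1\le t\le2\}$, where $u,v\in\mathbf R^s$ and $|u|+|v|\le cM$. The function $\tau(\zeta):=\zeta(1-\zeta^2)^{-1/2}$ maps the unit disk into the region $\{\operatorname{Re}\tau^2>-1/2\}$, which is star-shaped about $0$. In this region $\tanh$ is holomorphic and bounded. Indeed, it is bounded for $|\operatorname{Re}\tau|\ge1$, and the rest of the region has a compact closure free of poles.

Let $L:=c_1\log M\ge1$, with $c_1$ to be chosen, and put

$$\xi(\zeta):=u\tanh\tau(\zeta)+v\tanh\big(\tau(\zeta)/L\big),\qquad F(\zeta,x):=e^{i\xi(\zeta)\cdot x}=\sum_{j\ge0}F_j(x)\zeta^j.$$

For $|\zeta|<1$ and $x\in Q$ we have $|F|\le e^{cM}$. By Cauchy's estimates, $\|F_j\|_Q\le e^{cM}$.

For real $y\in(-1,1)$, the vector $i\xi(iy)$ is real, so $F(iy,\cdot)$ is a single neuron. The functions $i^jF_j$ are its Taylor coefficients in $y$. They are therefore real, and for $j\le D$ they are uniform limits, as $h\to0$, of divided differences at nodes among $y=0,h,\dots,Dh$. Thus $V:=\operatorname{span}\{i^jF_j:0\le j\le D\}$ has cost at most $D+1$.

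Given $t\in[1,2]$, choose $\zeta\in(0,1)$ with $\tau(\zeta)=Lt$. Then $|\xi(\zeta)-(u+v\tanh t)|\le cMe^{-2L}$. For large $c_1$, it follows that $F(\zeta,\cdot)$ is within $M^{-2s}/2$ of $e^{i(u+v\tanh t)\cdot x}$ on $Q$.

Since $\zeta^2=\tau^2/(1+\tau^2)$, we have $\zeta\le1-1/(10L^2)$. Hence

$$\Big\|\sum_{j>D}F_j\zeta^j\Big\|_Q\le10L^2\exp\Big(cM-\frac D{10L^2}\Big)\le\frac{M^{-2s}}2$$

if $D=\lceil CML^2\rceil$ and $C$ is large. The real and imaginary parts of $\sum_{j\le D}F_j\zeta^j$ belong to $V$. ■

*Proof of Theorem 2.3.* Let $M\le N\le M^s$ and $\mu:=M^s/N$. We construct a space $V$ of cost at most $cN(\log M)^2$ such that

$$\operatorname{dist}(f,V)\le c\mu(\log M)^3\|f\|_2,\qquad f\in B^2_M. \tag{3.10}$$

If $\mu\ge M$, this follows from (3.9). Assume that $\mu<M$, and put $\Delta:=\mathbf Z\cap[-4M,4M]$.

For $l=1$ and $l=s-1$, apply Lemma 3.4 to the uniform measure on $\Delta^l/(4M)$, with $L=4\pi M$ and $k=\lceil M^l/\mu\rceil$. By Parseval's identity, we obtain a set $S_l\subset\Delta^l$ with $|S_l|\le2M^l/\mu$ such that every real trigonometric polynomial $h$ with spectrum in $\Delta^l\setminus S_l$ satisfies

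$$\|h\|_2\le A\|h\|_1,\qquad A:=c\mu^{1/2}(\log M)^{3/2}.$$

Let $S:=(S_1\times\Delta^{s-1})\cup(\Delta\times S_{s-1})$, and write $x=(x_1,x')$. We combine the two estimates by the usual tensor product argument (cf. [12]). If $h$ is real and has spectrum in $\Delta^s\setminus S$, they apply to its sections. Together with Minkowski's inequality, this gives

$$\|h\|_2\le A\big\|\,\|h\|_{L^1(dx_1)}\big\|_{L^2(dx')}\le A\big\|\,\|h\|_{L^2(dx')}\big\|_{L^1(dx_1)}\le A^2\|h\|_1. \tag{3.11}$$

Let $f\in B^2_M$ with $\|f\|_2=1$. Multiply $f$ by a fixed smooth function that equals $1$ on $Q$ and has compact support in $(-\pi,\pi)^s$. For $|j|_\infty>2M$, the $j$-th Fourier coefficient of the product is at most $cM^{s/2}|j|^{-2s}$ in modulus. Discarding these coefficients leaves a real trigonometric polynomial $T$ of coordinatewise degree at most $2M$, with $\|f-T\|_Q\le c$ and $\|T\|_2\le c$.

Let $U$ be the span of $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, $\xi\in S$. Suppose that a real measure $\nu$ on the torus annihilates $U$ and has total variation at most $1$. Convolve it with a de la Vallée Poussin kernel of coordinatewise degree at most $4M$ that reproduces degree $2M$. The resulting function $h$ has spectrum in $\Delta^s\setminus S$, and $\|h\|_1\le c$. By (3.11),

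$$\Big|\int T\,d\nu\Big|=\Big|\int Th\,dx\Big|\le cA^2.$$

By duality, a best uniform approximation $T'\in U$ to $T$ satisfies $\|T-T'\|_\infty\le cA^2$. Moreover, $\|T'\|_\infty\le2\|T\|_\infty\le cM^{s/2}$, so the absolute values of the coefficients of $T'$ add up to at most $cM^{3s/2}$.

The set $S$ is covered by $|S_1||\Delta|^{s-2}+|S_{s-1}|\le cN/M$ segments. Let $V$ be the sum of the spaces that Lemma 3.5 assigns to them. It has the required cost, and $\operatorname{dist}(T',V)\le cM^{3s/2-2s}\le c$. This proves (3.10).

Apply Proposition 3.2 with $\alpha=0$, $\beta=1$ and $\lambda=3$. Since $r\ge2s/p$, the function $\epsilon(M)$ is nonincreasing, and $\epsilon_*=n^{-r/s}$. As in the proof of Theorem 2.2(a), we obtain at most $cn(\log n)^2$ fixed exponentials $e^{w_j\cdot x}$ whose span approximates $\mathcal U$ within $cn^{-r/s}(\log n)^5$. The coefficients may be taken from a bounded set.

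Finally, as $a\to\infty$, both

$$\frac{e^a}{1+e^{-(w\cdot x-a)}}\qquad\text{and}\qquad e^{a^2}\exp\Big(-\Big(\frac{w\cdot x}{2a}-a\Big)^2\Big)$$

converge to $e^{w\cdot x}$ uniformly on $Q$. One sufficiently large $a$ therefore lets us replace every exponential by one neuron of the required kind, with a common threshold. Replacing $n$ by $\lfloor n/(c\log^2n)\rfloor$ gives (2.5). ■

The lower bounds rest on a reproducing formula for translation invariant spaces.

**LEMMA 3.6.** *Let $V$ be a translation invariant space of real analytic functions on $\mathbf R^s$, of dimension at most $n$. There is an even, continuous function $K$, supported in $\{|x|\le1/4\}$, such that*

$$K*g=g\quad(g\in V),\qquad 0\le\hat K\le c,\qquad \int\hat K\,d\xi\le cn.$$

*Proof.* Let $B:=\{|x|\le1/8\}$. Choose a basis of $V$ that is orthonormal in $L^2(B)$, and let $u_i$ be its elements multiplied by $1_B$. For $g\in V$ and $x\in B$, expand $g(z+\cdot-x)$ in this basis and evaluate at $x$:

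$$g(z)=\sum_iu_i(x)\int u_i(y)g(z+y-x)\,dy.$$

Averaging over $x\in B$ gives $g=K*g$, where $K(y):=|B|^{-1}\sum_i\int u_i(x)u_i(x+y)\,dx$. We have $\hat K=c\sum|\hat u_i|^2$, which is bounded by Bessel's inequality. Also, $\int\hat K=K(0)\le n/|B|$. ■

For the rest of the section, fix a smooth function $\psi:\mathbf R^s\to[0,1]$ with $\psi(0)=1$ and $\psi(x)=0$ for $|x|\ge1/4$.

*Proof of Theorem 2.1(b).* Any $g\in\Pi_{\phi;n,s}$ lies in the span of $n$ exponentials $e^{w_j\cdot x}$. This span is translation invariant. Let $K$ be its kernel from Lemma 3.6.

For large $M$, let $f$ be either $\psi(Mx)$ or $\psi(x)\cos(M|x|^2)$. In the first case, $\|f\|_2=cM^{-s/2}$ and the Sobolev norm is at most $cM^{r-s/p}$. In the second, $\|f\|_2\ge c$ and the Sobolev norm is at most $cM^r$. In both cases,

$$\|\hat f\|_\infty\le cM^{-s/2}\|f\|_2.$$

For the second function, this holds because $\hat\psi$ is integrable and the Fourier transforms of $e^{\pm iM|x|^2}$ have constant modulus $cM^{-s/2}$. Consequently,

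$$\|K*f\|_2^2\le cnM^{-s}\|f\|_2^2\le\tfrac14\|f\|_2^2$$

if $M=Cn^{1/s}$ and $C$ is large.

The function $f-K*f$ is supported in $\{|x|\le1/2\}$. There it equals $u-K*u$, where $u:=(f-g)1_Q$. Since $\hat K$ is bounded,

$$\tfrac12\|f\|_2\le\|f-K*f\|_2\le c\|u\|_2\le c\|f-g\|_Q.$$

After normalization, the two choices of $f$ give the lower bound $cn^{-\gamma_1}$.

For the exponent $\gamma_2$ we use the inequality of Borwein and Erdélyi [3]. If $G(t)=a_0+\sum_{j=1}^na_je^{\lambda_jt}$ with real $a_j,\lambda_j$, then

$$|G'(t)|\le\frac{2n-1}{1-|t|}\max_{[-1,1]}|G|,\qquad |t|<1.$$

Take $f(x)=\psi(2nx)$, and suppose that $\|f-g\|_Q\le1/4$. Then $G(t):=g(te_1)$ satisfies $G(0)-G(1/(8n))\ge1/2$. But the inequality gives $|G'|\le15n/4$ on $[0,1/4]$, so this difference is at most $15/32$. Hence $\operatorname{dist}(f,\Pi_{\phi;n,s})\ge1/4$. The Sobolev norm of $f$ is at most $cn^{\gamma_2}$, and (2.3) follows. ■

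*Proof of Theorem 2.2(b).* Let $V$ be spanned by the lowest order homogeneous Taylor terms of the nonzero combinations of the functions $e^{w_j\cdot x}$. This is the least space of de Boor and Ron [5]. It has dimension $n$ and is invariant under translations and dilations.

Choose combinations $\sum_ja_{ij}e^{w_j\cdot x}$ whose lowest terms $P_i$, of degrees $d_i$, form a basis of $V$. By Taylor's formula,

$$h^{-d_i}\sum_ja_{ij}\phi(hw_j\cdot x+\mathbf b)\longrightarrow\phi^{(d_i)}(\mathbf b)P_i(x)$$

uniformly on $Q$. Thus a basis of $V_h$ converges to a basis of $V$, and $\operatorname{dist}(f,V_h)\to\operatorname{dist}(f,V)$ for every $f\in C(Q)$.

Let $K$ be the kernel of $V$. By dilation invariance, $a^sK(a\,\cdot)$ also reproduces $V$ for $1\le a\le2$. So does

$$\bar K:=\int\chi(a)a^sK(a\,\cdot)\,da,$$

where $\chi$ is a fixed smooth probability density with compact support in $(1,2)$.

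For a unit vector $\omega$, let $\pi_\omega$ be a probability measure on the hyperplane $\omega^\perp$ with a fixed smooth radial density supported in $\{|y|\le1/4\}$. Its Fourier multiplier is $W(|\xi^\perp|)$, where $W$ is a fixed Schwartz function and $\xi^\perp$ is the projection of $\xi$ on $\omega^\perp$. The function $G:=\bar K*\pi_\omega$ is supported in $\{|x|\le1/2\}$, and

$$G(x)=\int\hat K(\xi)G_\xi(\xi\cdot x)\,d\xi,\qquad G_\xi(t):=\int\chi(a)a^sW(a|\xi^\perp|)e^{iat}da.$$

Two integrations by parts in $a$ give $|G_\xi'(t)|\le c(1+t^2)^{-1}(1+|\xi^\perp|)^{-s}$. Also, $\int_Q|u(\xi\cdot x)|\,dx\le c\|u\|_1/|\xi|$ for every $u\in L^1(\mathbf R)$. It follows that, for $|z|\le1/4$,

$$\|G(\cdot+z)-G\|_1\le c|z|\,I(\omega),\qquad I(\omega):=\int\hat K(\xi)(1+|\xi^\perp|)^{-s}d\xi.$$

The mean of $I(\omega)$ over the sphere is at most $c\int\hat K(\xi)|\xi|^{1-s}d\xi$. Splitting this integral at $|\xi|=n^{1/s}$ and using Lemma 3.6, we find that it is at most $cn^{1/s}$. Fix $\omega$ with $I(\omega)\le cn^{1/s}$. Since $g*\pi_\omega=g*G$ for $g\in V$, we obtain

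$$|g*\pi_\omega(z)-g*\pi_\omega(0)|\le cn^{1/s}|z|\,\|g\|_Q,\qquad g\in V,\quad |z|\le1/4. \tag{3.12}$$

Let $f(x):=\psi(M(\omega\cdot x)e_1)$. Then $f*\pi_\omega=f$, and the Sobolev norm of $f$ on $Q$ is at most $cM^{r-1/p}$. If $\|f-g\|_Q\le1/4$, the left side of (3.12) is at least $1/2$ for $z=\omega/(4M)$. This is impossible when $M=Cn^{1/s}$ and $C$ is large. Normalizing $f$ gives the lower bound $cn^{-(r-1/p)/s}$.

Finally, repeat the estimate of $G$ with the point mass at $0$ in place of $\pi_\omega$. Then $W\equiv1$, and $I(\omega)$ is replaced by $\int\hat K\le cn$. We obtain $|g(z)-g(0)|\le cn|z|\,\|g\|_Q$ for $g\in V$ and $|z|\le1/4$. For large $C$, the function $\psi(Cnx)$ is therefore at distance at least $1/4$ from $V$. This gives the lower bound $cn^{-(r-s/p)}$. ■

## 4. Conclusions.

Mhaskar's hypothesis guarantees uniform approximation of $W^p_{r,s}$ with the exponent $\min\{r/s-(1/p-1/2)_+,\ r-s/p\}$, and with no larger exponent. The order is exact when $s\ge3$ and the two terms differ. For $p\ge2$, a hidden layer fixed in advance already beats every linear method by a power of $n$. For the squashing function and the Gaussian, such a layer attains the order $n^{-r/s}$ up to logarithms when $r\ge2s/p$.

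We do not know whether the logarithmic factors are needed, and we do not claim that the condition $r\ge2s/p$ is sharp. We also do not know whether Theorem 2.3 extends to every activation function satisfying (2.1). Our weights are found by probabilistic arguments and, as in [18], the coefficients may be very large.
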